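# Cold-Start Recommendation with Doubly Robust Guarantees: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The decoupled approach to cold-start recommendation completes the ratings of warm users on warm items and extends them to newcomers through two side-information subspaces. Its published guarantee bounds the error by a multiple of $\|R_E\|$, where $R_E$ is the part of the rank-$r$ rating matrix $R$ orthogonal to both subspaces. No algorithm achieves this guarantee, and we determine how many additional noiseless ratings it takes to obtain one of its kind. For generic subspaces, a bound linear in $\|R_E\|$ requires $r$ ratings per newcomer on average, even if they are chosen adaptively. That many recover a generic matrix without any side information. Half as many, however, buy a square-root bound. Consider $n\times n$ matrices of fixed rank whose column and row spaces, jointly with the side information, have logarithmic coherence. Take a random $p\times p$ warm block with $\log n\ll p\ll n$, and allow $k(n-p)$ further ratings. For $r\le k<2r$ we achieve $\|R-\widehat R\|^2\le(\Gamma+o(1))\|R\|\|R_E\|$, with an explicit $\Gamma$ of order $(2r-k)/(k-r+1)$. No adaptive algorithm improves the exponent, or improves the constant by more than a factor of six. For $k\ge\sqrt2\,r$ the optimal constant is exactly $2-k/r$. For $k<r$, the optimal squared error when $R_E=0$ is asymptotically $(1-k/r)\|R\|^2$.

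**Index Terms**—Recommender systems, cold-start problem, rating elicitation, double robustness, lower bounds

## 1 Introduction

A recommender system must serve users and items for which it has no ratings. The usual remedy is side information, such as profiles, trust networks and item descriptions. Its quality is uneven. Some latent factors are visible in the user profiles, others in the item descriptions, and few are well explained on both sides.

Barjasteh et al. [1] proposed an algorithm, DecRec, that completes a $p\times q$ block of warm ratings and transfers it to the full $n\times m$ matrix through a user subspace $\mathcal A$ and an item subspace $\mathcal B$. Their Theorem 5.1 states that, with high probability and in Frobenius norm,

$$\|R-\widehat R\|\le\Big(1+\frac{4nm}{pq}+\frac{2n}{p}+\frac{2m}{q}\Big)\|R_E\|,\qquad R_E=(I-P_{\mathcal A})R(I-P_{\mathcal B}).\tag{1}$$

The appeal of (1) lies in the residual $R_E$. It vanishes whenever each latent factor is explained on at least one side, and the side may differ from factor to factor. We call a guarantee in terms of $R_E$ *doubly robust*.

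A rank-one example in Section 4.1 shows that no algorithm satisfies (1). Newcomers must therefore supply some ratings, which leads to our question: *how many ratings does a doubly robust guarantee cost, and what is the best such guarantee for a given budget?*

For generic side information, any bound proportional to $\|R_E\|$ costs $r(n-p)+r(m-q)$ ratings (Theorem 6.1). This is the price of recovering a generic matrix with no side information, so not one rating is saved.

A weaker guarantee is much cheaper. Let $n=m$ and $p=q$, and allow $k(n-p)$ ratings, to be shared between cold users and cold items. Table 1 gives the optimal trade-off for fixed $r$, when $\log n\ll p\ll n$ and the instance has joint coherence $3\log n$ (Definition 3.1). The lower bounds hold for all randomized adaptive algorithms.

**TABLE 1. Asymptotically optimal bound on $\lVert R-\widehat R\rVert^2$**

| Budget | Optimal bound |
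|---|---|
| $k<r$ | $(1-k/r)\lVert R\rVert^2$ on instances with $R_E=0$ |
| $r\le k<\sqrt2\,r$ | $C\lVert R\rVert\lVert R_E\rVert$, with $\Gamma/6\le C\le\Gamma$ and $\Gamma\asymp r/(k-r+1)$ |
| $\sqrt2\,r\le k<2r$ | $(2-k/r)\lVert R\rVert\lVert R_E\rVert$ |
| $k\ge 2r$ | $0$ |

In particular, a guarantee that vanishes with $R_E$ first becomes possible at half the budget of exact recovery. For bounded ratings, the square-root upper bound holds without incoherence, up to an additive term (Theorem 5.2).

**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the counterexample and an algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Research

**Completion with side information.** Inductive matrix completion assumes that the supplied subspaces are exact [2], [3]. Chiang et al. [4] allow an additional low-rank residual. Yang and Ma [5] obtain an additional error linear in the distance between the supplied and true subspaces. That distance can be maximal while $R_E=0$. Jalan et al. [6] study a row-by-column sample like that of [1], and prove minimax bounds for the effect of noise when the subspaces are shared exactly.

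**Four-component models and double robustness.** The splitting of $R$ by two subspaces used in [1] also underlies the estimators of Ledent et al. [7] and Agarwal et al. [8]. Dwivedi et al. [9] give a nearest-neighbor estimator that is consistent if either good row neighbors or good column neighbors exist. We use "doubly robust" in their sense. These works take the observation pattern as given.

**Rating elicitation.** Asking newcomers about a few representatives is a standard technique [10], [11]. Anava et al. [12] treat it as optimal design, and Xia [13] gives minimax rates for one new item without side information. Adaptive completion [14], [15] recovers low-rank matrices exactly with budgets that approach the number of degrees of freedom. We know of no earlier bound in terms of $R_E$ below that number, nor of a lower bound for such guarantees.

**Borrowed tools.** Our algorithm combines the transduction step of [1] with volume sampling [16], [17], [18]. The use of Jacobian ranks at generic points comes from the rigidity approach to completion [19], [20]. The new steps are a joint selection of users and items under one budget, its analysis through paired singular values, and quantitative lower bounds against adaptive sampling.

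## 3 The Setting

All matrix norms are Frobenius norms. We write $P_{\mathcal A}$ for the orthogonal projector onto $\mathcal A$, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $e_k$ for the $k$th elementary symmetric polynomial.

An *instance* consists of $R\in\mathbb R^{n\times m}$ of rank at most $r$, and subspaces $\mathcal A\subseteq\mathbb R^n$, $\mathcal B\subseteq\mathbb R^m$ of dimension at most $s$. In [1], these are leading eigenspaces of similarity matrices, with bases $U_{\mathcal A}$ and $U_{\mathcal B}$. The warm sets $S\subseteq[n]$ and $T\subseteq[m]$ are independent uniformly random sets of sizes $p$ and $q$. We assume that the completion stage has recovered $M=R_{S,T}$ exactly.

An *algorithm with budget $N$* receives $r,\mathcal A,\mathcal B,S,T$ and $M$. It reads at most $N$ further entries of $R$, adaptively and possibly at random, and outputs $\widehat R$. It is an *interview algorithm* if every entry it reads involves a warm user or a warm item.

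**Definition 3.1.** Let $\mathcal A^+=\mathcal A+\operatorname{col}(R)$, $\mathcal B^+=\mathcal B+\operatorname{col}(R^\top)$ and $d=r+s$. The instance is *jointly $\mu$-incoherent* if the diagonal entries of $P_{\mathcal A^+}$ are at most $\mu d/n$ and those of $P_{\mathcal B^+}$ are at most $\mu d/m$.

This assumption differs from the one in [1], which constrains $R$ alone.

## 4 Transduction with Elicited Ratings

### 4.1 Why Additional Ratings Are Needed

Let $R=u\mathbf 1^\top$ with $u$ uniform in $\{\pm1\}^n$, and let both similarity matrices consist of ones. Then $r=s=1$, the coherence of $R$ is one, and $R_E=0$. So (1) promises exact recovery. But the signs of the cold users are independent of all the data, and any estimator is exact with probability at most $2^{-(n-p)}$. The gap in [1] is its inequality (13), where terms arising from the one-sided residuals are bounded by $\|R_E\|$.

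Questioning only one side does not suffice either. Take $R=av^\top+ub^\top$ with unit vectors $a\in\mathcal A$, $b\in\mathcal B$, $u\perp\mathcal A$ and $v\perp\mathcal B$. Then $R_E=0$, yet one factor must be learned from the users and the other from the items.

### 4.2 A Joint Selection of Representatives

Let $Q_1$ project $\mathbb R^S$ onto the orthogonal complement of the restriction of $\mathcal A$ to $S$. Define $Q_2$ on $\mathbb R^T$ from $\mathcal B$ in the same way, and put

$$Z=\begin{pmatrix}Q_1M&0\\0&Q_2M^\top\end{pmatrix}.$$

Each column of $Z$ corresponds to a warm item or a warm user. Let $\lambda$ list the squared singular values of $Z$.

**The selection stage.** If $\operatorname{rank}Z\le k$, select columns that span its column space. Otherwise, suppose $k$ columns are drawn with probability proportional to their squared volume. The expected squared residual of $Z$ after projection onto their span is then

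$$(k+1)\,e_{k+1}(\lambda)/e_k(\lambda)\tag{2}$$

by [16], [18]. Select $k$ columns whose squared residual is at most (2). The method of conditional expectations finds them in polynomially many arithmetic operations [17].

**The transduction stage.** The elicited ratings are appended to the side information, and the transduction step of [1] is applied.

**Algorithm 1. Joint Elicitation and Transduction**

1. Select at most $k$ columns of $Z$ as above. Let $T'\subseteq T$ and $S'\subseteq S$ be the selected items and users.
2. Have every cold user rate the items in $T'$, and have every cold item rated by the users in $S'$.
3. Set $F=[U_{\mathcal A},\,R_{[n],T'}]$ and $G=[U_{\mathcal B},\,R_{S',[m]}^\top]$.
4. Output $\widehat R=F\,F_S^\dagger\,M\,(G_T^\dagger)^\top G^\top$.

This is an interview algorithm with budget $k\max(n-p,\,m-q)$.

## 5 Analysis of Recovery Error

For integers $r\le k<2r$, put $\ell=k-r$ and

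$$\Gamma=\Gamma(r,k)=(k+1)\max_{j\in\{\ell+1,\dots,r\}}f(j),\qquad f(j)=\frac{j-\ell}{j(j+\ell+1)}.$$

**Theorem 5.1.** *Let $0<\eta,\delta<1$ and $\kappa=(1+\eta)^2/(1-\eta)^2$. Suppose the instance is jointly $\mu$-incoherent and $p,q\ge3\eta^{-2}\mu d\log(4d/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

1. *If $k<r$ and $R_E=0$, then $\|R-\widehat R\|^2\le\kappa(1-k/r)\|R\|^2$.*
2. *If $r\le k<2r$, then $\|R-\widehat R\|^2\le\kappa\,\Gamma\,\|R\|\|R_E\|$.*
3. *If $k\ge2r$, then $\widehat R=R$.*

**Theorem 5.2.** *Let $r\le k<2r$, and suppose that all ratings lie in $[-b,b]$. Let $\overline R$ be the output of Algorithm 1 clipped to this interval. With no incoherence assumption, and for an absolute constant $C_0$,*

$$\mathbb E\|R-\overline R\|^2\le\Gamma\,\|R\|\|R_E\|+C_0\,b^2nm\Big(\sqrt{d/p}+\sqrt{d/q}\Big).$$

**Remark 5.3.** The constant satisfies

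$$\Gamma=2-\frac kr\quad\text{if }k\ge\sqrt2\,r,\qquad\qquad\frac{k+1}{6\ell+4}\le\Gamma\le\frac{k+1}{5\ell+2}\quad\text{if }k<\sqrt2\,r.\tag{3}$$

Indeed, $f'(j)$ has the sign of $\ell(\ell+1)+2\ell j-j^2$. So $f$ increases up to $(1+\sqrt2)\ell$, which is at least $r$ when $k\ge\sqrt2\,r$. The upper estimate holds for every $k$, because for integer $j$,

$$j(j+\ell+1)-(5\ell+2)(j-\ell)=(j-2\ell)(j-2\ell-1)+\ell^2\ge0.$$

The lower estimate follows by taking $j=2\ell+1\le r$.

The proofs rest on two lemmas. The first shows that large residuals on one side force small residuals on the other.

**Lemma 5.4.** *Let $\alpha_i=\sigma_i(Q_1M)$ and $\beta_i=\sigma_i(MQ_2)$. Then*

$$\sum_{i=1}^r\alpha_i\beta_{r+1-i}\le\|M\|\,\|Q_1MQ_2\|.$$

*Proof.* We may assume that $M$ has rank $r$, since replacing $r$ by the actual rank can only increase the left side. Let $M=U\Sigma V^\top$ be a compact SVD, and set

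$$C_1=(\Sigma U^\top Q_1U\Sigma)^{1/2},\qquad C_2=(\Sigma V^\top Q_2V\Sigma)^{1/2},\qquad W=C_1\Sigma^{-1}C_2.$$

The singular values of $C_1$ and $C_2$ are the $\alpha_i$ and the $\beta_i$. Moreover,

$$\|Q_1MQ_2\|^2=\operatorname{tr}(\Sigma^{-1}C_1^2\Sigma^{-1}C_2^2)=\|W\|^2.$$

It suffices to prove the resulting inequality for arbitrary $C_1,C_2\succeq0$. By continuity we may take both to be invertible.

The Gel'fand–Naimark inequality [21, Theorem III.4.5] states that, for square matrices $X,Y$ and any index set $\mathcal I$,

$$\prod_{i\in\mathcal I}\sigma_i(XY)\le\prod_{i\le|\mathcal I|}\sigma_i(X)\prod_{i\in\mathcal I}\sigma_i(Y).$$

Apply it to $C_1=WC_2^{-1}\Sigma$ twice, the second time after transposing. Since $\sigma_i(C_2^{-1})=1/\beta_{r+1-i}$, we get

$$\prod_{i\in\mathcal I}\alpha_i\beta_{r+1-i}\le\prod_{i\le|\mathcal I|}\sigma_i(W)\sigma_i(\Sigma).$$

Weak log-majorization implies weak majorization [21, Chapter II]. Hence $\sum_i\alpha_i\beta_{r+1-i}\le\sum_i\sigma_i(W)\sigma_i(\Sigma)\le\|W\|\|\Sigma\|$. ∎

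We also use a consequence of Newton's inequalities. For $\nu$ nonnegative numbers with mean $\bar x$, and for $0\le a\le\nu$,

$$e_{a+1}\le\frac{\nu-a}{a+1}\,\bar x\,e_a.\tag{4}$$

**Lemma 5.5.** *Let $\lambda=(x_1,y_1,\dots,x_r,y_r)$ be nonnegative, and let $g=\sum_i\sqrt{x_iy_i}$. If $r\le k<2r$, then $(k+1)e_{k+1}(\lambda)\le\Gamma g\,e_k(\lambda)$.*

*Proof.* Put $g_i=\sqrt{x_iy_i}$ and $w_i=x_i+y_i-2g_i\ge0$. Then $(1+x_iz)(1+y_iz)=(1+g_iz)^2+w_iz$, so

$$\sum_ae_a(\lambda)z^a=\sum_{\mathcal I\subseteq[r]}\Big(\prod_{i\notin\mathcal I}w_i\Big)z^{r-|\mathcal I|}\prod_{i\in\mathcal I}(1+g_iz)^2.$$

Consider a term with $|\mathcal I|=j$. Up to a common nonnegative factor, its coefficients of $z^{k+1}$ and $z^k$ are $e_{j+\ell+1}$ and $e_{j+\ell}$ of $2j$ numbers with sum at most $2g$. If $j\le\ell$, the first coefficient is zero. Otherwise, (4) bounds it by $f(j)g$ times the second. Summing over $\mathcal I$ proves the lemma. ∎

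**Proof of Theorem 5.1.** Let $\Delta=R-\widehat R$. We first bound $\Delta$ on the warm block. There $\widehat R_{S,T}=P_1MP_2$, where $P_1$ and $P_2$ project onto the column spaces of $F_S$ and $G_T$. Therefore

$$\|\Delta_{S,T}\|^2\le\|(I-P_1)M\|^2+\|M(I-P_2)\|^2.$$

The right side is exactly the squared residual of $Z$ after projection onto the selected columns. It is zero if $\operatorname{rank}Z\le k$, which always holds for $k\ge2r$. Otherwise it is at most (2).

Write $R-R_E=P_{\mathcal A}R+(I-P_{\mathcal A})RP_{\mathcal B}$. On the warm block, $Q_1$ annihilates the first term and $Q_2$ the second. Hence $\|Q_1MQ_2\|\le\|(R_E)_{S,T}\|$. For $r\le k<2r$, apply Lemma 5.5 with $x_i=\alpha_i^2$ and $y_i=\beta_{r+1-i}^2$, and then Lemma 5.4. This gives, for every $S$ and $T$,

$$\|\Delta_{S,T}\|^2\le\Gamma\,\|R_{S,T}\|\,\|(R_E)_{S,T}\|.\tag{5}$$

If $k<r$ and $R_E=0$, Lemma 5.4 shows that each pair $(\alpha_i,\beta_{r+1-i})$ contains a zero. Thus $\operatorname{rank}Z\le r$. Also, $M$ is then the orthogonal sum of $Q_1M$, $MQ_2$ and $(I-Q_1)M(I-Q_2)$, so $\|Z\|\le\|M\|$. By (4), $\|\Delta_{S,T}\|^2\le(1-k/r)\|R_{S,T}\|^2$.

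It remains to pass to the full matrix. By the matrix Chernoff bound without replacement [22], the inequalities

$$(1-\eta)\tfrac pn\|w\|^2\le\|w_S\|^2\le(1+\eta)\tfrac pn\|w\|^2\qquad\text{for all }w\in\mathcal A^+$$

fail with probability at most $2d\exp(-\eta^2p/(3\mu d))\le\delta/2$. The same holds for $\mathcal B^+$ and $T$. On these two events, every $X$ with columns in $\mathcal A^+$ and rows in $\mathcal B^+$ satisfies

$$(1-\eta)^2\|X\|^2\le\frac{nm}{pq}\|X_{S,T}\|^2\le(1+\eta)^2\|X\|^2.$$

The matrices $\Delta$, $R$ and $R_E$ are all of this form, and the three claims follow. ∎

**Proof of Theorem 5.2.** Let $\psi(x)=\min(x^2,4b^2)$, so that $(R-\overline R)_{ij}^2\le\psi(\Delta_{ij})$. Define

$$\xi_S=\sup_{w\in\mathcal A^+}\Big(\frac1n\sum_{i\le n}\psi(w_i)-\frac1p\sum_{i\in S}\psi(w_i)\Big),$$

and define $\xi_T$ analogously. Apply the first definition to the columns of $\Delta$ and the second to its warm rows. This gives

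$$\frac{\|R-\overline R\|^2}{nm}\le\frac{\|\Delta_{S,T}\|^2}{pq}+\xi_S+\xi_T.$$

By (5) and Cauchy–Schwarz, the first term on the right has mean at most $\Gamma\|R\|\|R_E\|/(nm)$.

Next, $\psi(x)=\int_0^{4b^2}(1[x>\sqrt v]+1[-x>\sqrt v])\,dv$. The sets $\{i:w_i>1\}$ with $w\in\mathcal A^+$ have VC dimension at most $d+1$. For independent samples, the expected uniform deviation over such a class is $O(\sqrt{d/p})$ [23, Section 8.3]. Sampling without replacement cannot increase this expectation, by Hoeffding's convex comparison in its vector form [24]. Thus $\mathbb E\xi_S=O(b^2\sqrt{d/p})$, and likewise for $\xi_T$. ∎

## 6 Lower Bounds

We now address two questions.

- *The exponent:* Can a budget below that of exact recovery give a power of $\|R_E\|$ better than the square root?
- *The constant:* Can another choice of ratings, or another estimator, improve on Theorem 5.1?

### 6.1 Statements

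**Theorem 6.1.** *Let $r\le s\le\min(n,m)$, $p,q\ge r$ and $N<r(n-p)+r(m-q)$. For almost every pair of $s$-dimensional subspaces $(\mathcal A,\mathcal B)$ the following holds. For every algorithm with budget $N$, every $\theta\in(1/2,1]$ and all $C,\delta>0$, there is a matrix $R$ of rank at most $r$ such that*

$$\Pr\big[\|R-\widehat R\|\le C\|R\|^{1-\theta}\|R_E\|^\theta\big]<\delta.$$

The budget is exact. If $\operatorname{rank}M=\operatorname{rank}R=r$, choose an invertible $r\times r$ submatrix $R_{S',T'}$ of $M$. Then $R=R_{[n],T'}R_{S',T'}^{-1}R_{S',[m]}$, which uses $r(n-p)+r(m-q)$ new ratings and no side information.

**Theorem 6.2.** *Fix integers $0\le k<2r$ and numbers $\eta,\epsilon\in(0,1)$. Let $n=m$, $p=q$ and $s=r$, and let $c=n-p$ be sufficiently large in terms of $r,\eta,\epsilon$. For every algorithm with budget $kc$ there is a jointly $(3\log n)$-incoherent instance on which, with probability at least $1-\eta$,*

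$$\|R-\widehat R\|^2>(1-\eta)(1-p/n)\,L.$$

*Here $L$ can be chosen as follows.*

1. *If $k<r$, then $L=(1-k/r)\|R\|^2$, on an instance with $R_E=0$.*
2. *If $k\ge r$, then $L=\max\{2-k/r,\ \Gamma/6\}\,\|R\|\|R_E\|$, on an instance with $\|R_E\|/\|R\|$ as small as desired.*
3. *If $k\ge r$ and the algorithm is an interview algorithm, then $L=(1-\epsilon)(2-k/r)\|R\|\|R_E\|$, on an instance with $\|R_E\|/\|R\|$ within $\eta$ of $\epsilon$.*

Together with Theorem 5.1 and (3), this proves Table 1. When $\log n\ll p\ll n$, both $\kappa$ and $1-p/n$ can be taken to tend to one. In part 2, the ratio $\|R_E\|/\|R\|$ is small in a way that depends on $n$. Part 3 shows that the square-root law persists for interview algorithms at every fixed ratio.

In each proof we draw $R$ from a distribution that does not depend on the warm sets. Averaging then yields a fixed hard instance.

We use one Gaussian fact throughout. If $W$ is centered Gaussian with covariance eigenvalues $v_i$, then for all $u>0$ and every fixed $a$, diagonalizing gives

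$$\mathbb Ee^{-u\|W-a\|^2}\le\mathbb Ee^{-u\|W\|^2}=\prod_i(1+2uv_i)^{-1/2}.\tag{6}$$

In particular, let $W$ be standard Gaussian in dimension $D\to\infty$. Markov's inequality with $u=D^{-1/2}$ gives $\|W-a\|^2\ge(1-o(1))D$ with probability $1-o(1)$, uniformly in $a$.

### 6.2 Reduction to a Linear Problem

Let $\Pi$ be an orthogonal projector of rank $j$ on $\mathbb R^h$. Fix $U\in\mathbb R^{n\times h}$ and $V\in\mathbb R^{m\times h}$. For a pair $\zeta=(X,Y)$ of the same shapes, define

$$\mathcal L_{U,V}\zeta=XV^\top+UY^\top,\qquad\Phi(\zeta)=U\Pi V^\top+\mathcal L_{U,V}\zeta+X\Pi Y^\top.$$

The matrix $\Phi(\zeta)$ has rank at most $2h-j$, since it equals

$$(U+X)\Pi(V+Y)^\top+X(I-\Pi)V^\top+U(I-\Pi)Y^\top.$$

We will take $R=\Phi(t\zeta)$ with $t$ small. If $\operatorname{col}U\subseteq\mathcal A$ and $\operatorname{col}V\subseteq\mathcal B$, then

$$\|R_E\|\le t^2\|X\Pi Y^\top\|.\tag{7}$$

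Thus $R$ varies at order $t$, while $R_E$ has order $t^2$.

For a set $\Omega$ of entries, let $\mathcal K_\Omega(U,V)$ be the space of all $\zeta$ for which $\mathcal L_{U,V}\zeta$ vanishes on $\Omega$. Call $(U,V)$ *generic* if, for every $\Omega$, it minimizes $\dim\mathcal K_\Omega$ within the affine family $\{(U+X\Pi,V+Y\Pi)\}$. Almost every member of such a family is generic, because it suffices that finitely many nonzero polynomials do not vanish.

Let $\zeta$ be centered Gaussian with precision matrix $\Lambda\succ0$. For a subspace $\mathcal N$, let $\zeta_{\mathcal N}$ have density proportional to $e^{-\langle z,\Lambda z\rangle/2}$ on $\mathcal N$, and put

$$\phi_u(\mathcal N)=\mathbb E\exp\big(-u\|\mathcal L_{U,V}\zeta_{\mathcal N}\|^2\big).$$

Enlarging $\mathcal N$ adds an independent Gaussian to $\zeta_{\mathcal N}$. By (6), this cannot increase $\phi_u$.

**Lemma 6.3.** *Let $(U,V)$ be generic and $R=\Phi(t\zeta)$. For every algorithm with budget $N$,*

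$$\limsup_{t\to0}\ \mathbb E\exp\big(-u\|R-\widehat R\|^2/t^2\big)\le\max_\Omega\phi_u\big(\mathcal K_\Omega(U,V)\big),$$

*where $\Omega$ ranges over sets consisting of a warm block and at most $N$ further entries.*

*Proof.* Condition on the warm sets and on the algorithm's random choices. Let $\mathcal E_\Omega$ be the event that the set of entries seen is exactly $\Omega$. The values $R_\Omega$ determine whether this event occurs, and they determine the output when it does.

The derivative of $\Phi$ at $(X,Y)$ is $\mathcal L_{U+X\Pi,\,V+Y\Pi}$. By genericity, the derivative of $\Phi_\Omega$ has constant rank near zero. Choose $\Omega_0\subseteq\Omega$ indexing a basis of its rows at zero, and let $J$ be the matrix of these rows. Then $\ker J=\mathcal K_\Omega$. By the constant rank theorem, $\Phi_\Omega$ is a function of $\Phi_{\Omega_0}$ on a neighborhood of zero.

Set $\zeta'=\zeta+tJ^\dagger(X\Pi Y^\top)_{\Omega_0}$. Since $J$ has full row rank,

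$$\Phi_{\Omega_0}(t\zeta)=\Phi_{\Omega_0}(0)+tJ\zeta'.$$

Hence there are functions $\chi$ and $a$, depending on $t$, with $\chi$ taking values in $\{0,1\}$, such that the following holds outside an event of vanishing probability. The indicator of $\mathcal E_\Omega$ equals $\chi(J\zeta')$, and on $\mathcal E_\Omega$ we have $(\widehat R-\Phi(0))/t=a(J\zeta')$.

The map $\zeta\mapsto\zeta'$ tends to the identity in $C^1$ on every ball. By change of variables, the law of $\zeta'$ tends to that of $\zeta$ in total variation. Also, $(R-\Phi(0))/t-\mathcal L_{U,V}\zeta'$ tends to zero in probability. Since $e^{-u\|\cdot\|^2}$ is bounded and Lipschitz,

$$\begin{aligned}\mathbb E\big[1_{\mathcal E_\Omega}e^{-u\|R-\widehat R\|^2/t^2}\big]&=\mathbb E\big[\chi(J\zeta)\,e^{-u\|\mathcal L_{U,V}\zeta-a(J\zeta)\|^2}\big]+o(1)\\&\le\phi_u(\mathcal K_\Omega)\,\mathbb E\chi(J\zeta)+o(1)\\&=\phi_u(\mathcal K_\Omega)\Pr[\mathcal E_\Omega]+o(1).\end{aligned}$$

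The inequality uses (6) and the fact that, given $J\zeta$, the vector $\zeta$ is a translate of $\zeta_{\mathcal K_\Omega}$. The error terms do not depend on $\chi$ or $a$. Summing over the finitely many sets $\Omega$ completes the proof. ∎

### 6.3 Proof of Theorem 6.1

Take $h=j=r$ and $\Lambda=I$. Let $U$ and $V$ be the first $r$ columns of basis matrices for $\mathcal A$ and $\mathcal B$. For almost all basis matrices, $(U,V)$ is generic and any $r$ rows of either matrix are independent.

The constraints from the warm block involve only the $r(p+q)$ coordinates of $(X_S,Y_T)$. They vanish on the $r^2$-dimensional space $\{(U_SW,-V_TW^\top):W\in\mathbb R^{r\times r}\}$. Therefore

$$\dim\mathcal K_\Omega\ge r(n+m)-r(p+q-r)-N>r^2.$$

The kernel of $\mathcal L_{U,V}$ is $\{(UW,-VW^\top)\}$, which has dimension $r^2$. So $\mathcal L_{U,V}\zeta_{\mathcal K_\Omega}\ne0$ almost surely, and $\phi_u(\mathcal K_\Omega)\to0$ as $u\to\infty$.

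Fix $u$ so that all these values are below $\delta/6$. By Lemma 6.3 and Markov's inequality, $\Pr[\|R-\widehat R\|\le t/\sqrt u]<\delta/2$ for small $t$. On the other hand, (7) and $\theta>1/2$ imply that $\|R\|^{1-\theta}\|R_E\|^\theta/t\to0$ in probability. The theorem follows. ∎

### 6.4 Proof of Theorem 6.2

All $o(1)$ terms in this section refer to $c\to\infty$. Given $h\le r$, assign index $i$ the *type* $\tau(i)\in[h]$ congruent to $i$ modulo $h$. Let $H\in\mathbb R^{n\times h}$ have $H_{i,\tau(i)}=\sqrt{h/n}$ and zeros elsewhere. Then $H^\top H$ is diagonal, with entries within $h/n$ of one.

**Incoherence.** In all three parts, $\mathcal A$ is equal or arbitrarily close to $\operatorname{col}H$, so the diagonal of $P_{\mathcal A}$ is at most $2h/n$. Moreover, $\mathcal A^+\subseteq\mathcal A+\operatorname{col}X$, where $X$ has independent, identically distributed, nondegenerate centered Gaussian rows.

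The latter space is the sum of $\mathcal A$ and a uniformly random $h$-dimensional subspace of $\mathcal A^\perp$. Each vector of a random orthonormal basis of that subspace is uniform on the unit sphere of $\mathcal A^\perp$. A given coordinate of such a vector exceeds $x$ in absolute value with probability at most $2e^{-(n-h)x^2/2}$. Take $x^2=5\log n/n$ and apply a union bound. With probability $1-o(1)$, the diagonal of $P_{\mathcal A^+}$ is at most $(2+5\log n)h/n\le3d\log n/n$. The same argument covers $\mathcal B^+$.

**Part 1.** Take $h=r$, $\mathcal A=\mathcal B=\operatorname{col}H$ and $R=XH^\top$, with $X$ standard Gaussian. Then $R_E=0$, and each rating reveals a single entry of $X$. At least $(r-k)c$ entries in the cold rows remain unread. Given the observations, they are independent standard Gaussians.

With $\widehat X=\widehat RH(H^\top H)^{-1}$, we have $\|R-\widehat R\|^2\ge(1-r/n)\|X-\widehat X\|^2$. By (6), this is at least $(1-o(1))(r-k)c$ with probability $1-o(1)$. Since $\|R\|^2/(rn)\to1$ in probability, part 1 follows.

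**Part 2: the construction.** Choose $j\equiv r\pmod2$ with $\ell<j\le r$, and put $h=(r+j)/2$, so that $2h-j=r$. By the Schur–Horn theorem [25], there is a rank-$j$ projector $\Pi$ on $\mathbb R^h$ whose diagonal entries all equal $j/h$. Let the rows of $X$ and $Y$ be independent centered Gaussians with precision $\Pi+\omega(I-\Pi)$, where $0<\omega\le1/c$ is chosen below. This defines $\Lambda\preceq I$.

Let $(U,V)$ tend to $(H,H)$ through generic members of the family $\{(H+X_0\Pi,H+Y_0\Pi)\}$. The side information will be $\mathcal A=\operatorname{col}U$ and $\mathcal B=\operatorname{col}V$.

For given warm sets, define three subspaces of pairs $(X,Y)$:

$$\mathcal C=\{X_S=0,\ Y_T=0\},\qquad\mathcal W=\{X\Pi=Y\Pi=0\},\qquad\mathcal Z=\{H^\top X=0\}.$$

By compactness, we may pass to a subsequence along which $\mathcal K_\Omega(U,V)\cap\mathcal C$ converges to a subspace $\mathcal N$, for each of the finitely many choices of $S,T,\Omega$. Fix one choice, and put $\mathcal M=\mathcal K_\Omega(H,H)\cap\mathcal C$. Then

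$$\dim\mathcal N\ge2hc-kc=(j-\ell)c,\qquad\mathcal M\cap\mathcal W\subseteq\mathcal N\subseteq\mathcal M.\tag{8}$$

The dimension bound holds because the warm block imposes no constraint on $\mathcal C$. The first inclusion holds because $\mathcal L_{U,V}=\mathcal L_{H,H}$ on $\mathcal W$. The second follows by continuity.

**Part 2: the unobserved directions.** Entry $(i,i')$ of $\mathcal L_{H,H}\zeta$ equals $\sqrt{h/n}\,(X_{i,\tau(i')}+Y_{i',\tau(i)})$. Form a graph on the coordinates of $\zeta$ by joining these two coordinates for each $(i,i')\in\Omega$. For each connected component containing no coordinate of a warm row, take the vector that is $+1$ on its $X$-coordinates and $-1$ on its $Y$-coordinates. After normalization, these vectors form an orthonormal basis of $\mathcal M$.

Label $X_{i,a}$ by $(\tau(i),a)$, and label $Y_{i',a}$ by $(a,\tau(i'))$. Every edge joins equal labels. So a component contains at most one coordinate from each row of $X$ and of $Y$. Only the diagonal of $\Lambda$ therefore contributes to $\langle z,\Lambda z\rangle$ for a basis vector $z$, and

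$$\operatorname{tr}(\Lambda|_{\mathcal M})\le(j/h+\omega)\dim\mathcal M,\tag{9}$$

where $\Lambda|_{\mathcal M}$ is the compression of $\Lambda$ to $\mathcal M$.

The space $\mathcal Z$ has codimension $h^2$. On it, $XH^\top$ and $HY^\top$ are orthogonal, so $\|\mathcal L_{H,H}\zeta\|^2\ge(1-h/n)\|\zeta\|^2$. Set

$$u=c^{-1/2},\qquad u'=(1-h/n)u,\qquad D=(j-\ell)c-h^2,\qquad v=\max\Big\{1,\ \frac{h(j-\ell)}{2j^2}\Big\}.$$

We claim that, with $\phi_u$ computed for $\mathcal L_{H,H}$ and for $\omega$ small enough,

$$\phi_u(\mathcal N)\le\exp\big(-(1-o(1))\,uvD\big),\tag{10}$$

uniformly in $S,T,\Omega$. There are two cases.

*Case 1: $\dim\mathcal M>2jc+h^2$.* The space $\mathcal W\cap\mathcal C$ has codimension $2jc$ in $\mathcal C$. So $\mathcal M\cap\mathcal W\cap\mathcal Z$ contains a line, which lies in $\mathcal N$ by (8). The precision along this line is $\omega$. Hence $\phi_u(\mathcal N)\le(1+2u'/\omega)^{-1/2}$, which gives (10) for small $\omega$.

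*Case 2: $\dim\mathcal M\le2jc+h^2$.* By (8), we can choose a $D$-dimensional subspace $\mathcal N'\subseteq\mathcal N\cap\mathcal Z$. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\Lambda|_{\mathcal N'}$, with mean $\bar\lambda$. We have $\bar\lambda\le1$ because $\Lambda\preceq I$. By (9), also $D\bar\lambda\le(j/h+\omega)(2jc+h^2)$. Thus $\bar\lambda\le(1+o(1))/v$. Since $\log(1+2u'/\lambda)$ is convex in $\lambda$,

$$\phi_u(\mathcal N)\le\prod_i(1+2u'/\lambda_i)^{-1/2}\le(1+2u'/\bar\lambda)^{-D/2}.$$

This proves (10).

**Part 2: conclusion.** The quantity $\phi_u$ is continuous in the subspace and in $(U,V)$. So, far enough along the subsequence, (10) also bounds every $\phi_u(\mathcal K_\Omega(U,V))$. Fix such a pair $(U,V)$, and then take $t$ small. For any fixed $\eta'>0$, Lemma 6.3 and Markov's inequality give

$$\Pr\big[\|R-\widehat R\|^2\le(1-\eta')vDt^2\big]\le\exp\big(-(\eta'-o(1))uvD\big)=o(1).$$

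Meanwhile, with probability $1-o(1)$, we have $\|R\|=(1+o(1))\sqrt j$ and $\|X\Pi Y^\top\|=(1+o(1))n\sqrt j$. The second estimate is the law of large numbers for $\Pi X^\top X\Pi$ and $\Pi Y^\top Y\Pi$. By (7),

$$\|R\|\|R_E\|\le(1+o(1))\,jnt^2,$$

and $\|R_E\|/\|R\|$ is as small as desired. Taking $\eta'$ small, we obtain part 2 with the constant

$$\frac{v(j-\ell)}j=\max\Big\{\frac{j-\ell}j,\ \frac{(r+j)(j-\ell)^2}{4j^3}\Big\}.$$

The choice $j=r$ gives at least $2-k/r$. It remains to reach $\Gamma/6$.

If $r\le3\ell+1$, then $2-k/r$ is already enough. For $k\ge\sqrt2\,r$ it equals $\Gamma$. Otherwise it exceeds $1/2$, while $\Gamma\le(4\ell+2)/(5\ell+2)\le1$.

If $r\ge3\ell+2$, choose $j\in\{3\ell+1,3\ell+2\}$ with the parity of $r$. Then $r+j\ge k+1$, and $(j-\ell)^2/j^3$ is decreasing for $j\ge3\ell$. So the constant is at least

$$\frac{(k+1)(\ell+1)^2}{(3\ell+2)^3}\ge\frac{k+1}{6(5\ell+2)}\ge\frac\Gamma6.$$

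The first inequality follows by comparing coefficients of powers of $\ell$, and the second is in Remark 5.3.

**Part 3.** Take $h=r$ and $U=H(H^\top H)^{-1/2}$. Let $\mathcal A=\mathcal B=\operatorname{col}U$ and $P=UU^\top$. With $X,Y$ standard Gaussian, set

$$R=(U+tX)(U+tY)^\top,\qquad t^2=\rho/n,\qquad\rho=\epsilon/(1-\epsilon).$$

In probability, $\|R\|\to(1+\rho)\sqrt r$ and $\|R_E\|\to\rho\sqrt r$. Their ratio tends to $\epsilon$.

Reveal the warm rows of $X$ and $Y$ to the algorithm. Each interview answer is then an affine function of the cold rows. By induction on the number of questions, the posterior of $\zeta=(X,Y)$ is a translate of a standard Gaussian on a subspace of dimension at least $(2r-k)c$.

Define $\widehat\zeta=t^{-1}\big((I-P)\widehat RU,\ (I-P)\widehat R^\top U\big)$. The same formula applied to $R$ returns

$$\big((I-P)X(I+tY^\top U),\ (I-P)Y(I+tX^\top U)\big).$$

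Its distance from $\zeta$ is bounded in probability, because $\|U^\top X\|$, $\|U^\top Y\|$, $t\|X\|$ and $t\|Y\|$ are. The two off-diagonal blocks of $R-\widehat R$ with respect to $P$ are orthogonal. Hence, by (6), with probability $1-o(1)$,

$$\|R-\widehat R\|^2\ge t^2\big(\|\zeta-\widehat\zeta\|-o(\sqrt c)\big)^2\ge(1-o(1))\,\rho\,(2r-k)\,c/n.$$

Dividing by $\|R\|\|R_E\|=(1+o(1))\rho(1+\rho)r$, and using $1/(1+\rho)=1-\epsilon$, proves part 3. ∎

## 7 Conclusions

The guarantee stated in [1] cannot be achieved by any algorithm. For generic side information, restoring its linear dependence on $\|R_E\|$ costs as many ratings as ignoring the side information. On jointly incoherent square instances with a small random warm block, a guarantee that vanishes with $R_E$ first becomes possible at half that cost. From there until exact recovery, the optimal error scales as the geometric mean of $\|R\|$ and $\|R_E\|$.

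Three questions remain open. The first is the exact constant for $r\le k<\sqrt2\,r$, where our bounds differ by a factor of at most six. The second is whether Theorem 6.2(3), which keeps $\|R_E\|/\|R\|$ fixed as $n$ grows, extends to algorithms that also ask cold users about cold items. The third is how the trade-off changes when ratings are noisy.
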